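\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\bm{p}}
\newcommand{\rb}{\bm{r}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\pib}{\bm{\pi}}

\title{Solving the Arctic Product-Mix Auction by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldwin, Klemperer and Lock showed that a competitive equilibrium of an Arctic product-mix auction with separable convex piecewise-linear costs can be found in strongly polynomial time, for rational data in which each good is valued by some bid with a positive budget. Their proof relies on earlier strongly polynomial market algorithms. We give a short direct proof whose only outside ingredients are the Karush--Kuhn--Tucker conditions, shortest paths and maximum flow. Our algorithm has no scaling phases and needs no perturbation, although its running-time bound is larger. We also verify their reduction to the auction without costs in two paragraphs.
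\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{Klemperer2018} designed the Arctic product-mix auction so that holders of blocked Icelandic accounts could trade them for a choice of other assets. Each bid states a budget and a value for each asset. It buys the assets with the highest ratio of value to price, or keeps its money if all these ratios are below one. The auctioneer states a stepwise-increasing marginal cost for each asset, so supply as well as demand responds to prices.

\citet{GLV2026} find a competitive equilibrium of this auction in polynomial time. \citet{BKL2026} do so in \emph{strongly} polynomial time.%
\footnote{That is, the count of arithmetic operations and comparisons is polynomial in the numbers of bids, goods and cost steps, and every number computed has encoding length polynomial in that of the input.}
They reduce the problem to the auction without costs, and then call the algorithm of \citet{GTV2026} or, after a second reduction, the exchange-market algorithm of \citet{GargVegh2023}. Most of the work lies in these algorithms. The first of them, which extends the Fisher-market algorithm of \citet{Orlin2010}, perturbs the values, runs scaling phases with repairs between them, commits parts of budgets to refunds, and has a restart routine for jumping between scales.

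This paper proves the same result (Theorem~\ref{theorem:main}) without calling any market algorithm or assuming that an equilibrium exists. We write the auction as a ``network market''. Every node has a price, a budget and a stock to be paid for. Every arc bounds the ratio of two prices, and money may travel along it only when the bound is tight. Bids, goods and cost steps are all nodes of this one kind, and merging the ends of an arc gives another network market. So it is enough to find \emph{one} arc that is tight in equilibrium, contract it, and begin again.

To find such an arc, we first let no money move, and choose prices that minimise the largest gap $\Delta$ between a node's budget and the worth of its stock. There is an explicit formula for these prices. If $\Delta=0$ we are done. Otherwise we move money in coins of a single size $\delta$, a polynomial fraction of $\Delta$, adjusting prices until every node is within one coin of balance. The choice of $\Delta$ does two jobs. Few coins need to move, because the initial gaps are at most $\Delta$. And some arc ends up carrying many coins, because \emph{no} feasible prices make all gaps smaller than $\Delta$. A cut argument shows that this arc is tight in equilibrium.

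The ingredients have clear precedents. Fixing a constraint after solving a problem approximately is the method of \citet{Tardos1985}. \citet{Orlin1993} contracts arcs of large flow and restarts, for linear minimum-cost flows, and \citet{OlverVegh2020} contract arcs with multiplicative gains. Our coin-moving routine is a two-sided version of the price-and-augment step of \citet{Orlin2010}. Our objective function is the dual of the program of \citet{EisenbergGale1959}, in the quasi-linear form given by \citet{Cole2017}, with the auctioneer's profit in place of revenue; its multipliers are the money flows of \citet{Shmyrev2009}. Giving each cost step its own price, and letting the auctioneer buy it back at cost, is the idea of \citet{BKL2026}.

The closest earlier method is that of \citet{Vegh2016} for flows with separable convex costs, including Fisher markets. It also uses the Floyd--Warshall algorithm to compute a smallest admissible scale, and \citet{GargVegh2023} restart from an approximately best solution in a similar spirit. Arcs cannot in general be contracted in V\'egh's setting, so his algorithm carries a set of revealed arcs through a sequence of scaling phases. What we add is a formulation that is closed under contraction and in which the least gap $\Delta$ can be computed exactly. One coin size per contraction then suffices, and no prices or flows pass from one round to the next. The gain is in simplicity only: our running-time bound is worse than the one obtained through \citet{GTV2026}.

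Section~\ref{section:auction} describes the auction and network markets. Section~\ref{section:reduction} turns the former into the latter, and Section~\ref{section:algorithm} solves network markets, which completes the proof of Theorem~\ref{theorem:main}. Section~\ref{section:costs}, which that proof does not use, gives a short verification of the cost-removal reduction of \citet[Theorem~1]{BKL2026}.

\section{The Arctic Product-Mix Auction}
\label{section:auction}

We use the model of \citet{BKL2026}. There are divisible goods $i\in[n]\coloneqq\{1,\dots,n\}$ and bids $j\in[m]$. Bid $j$ has a budget $\beta^j$ and values $\rb^j\in\R^n_{\geq0}$. At prices $\pb>\bm0$, it \emph{demands} the bundles $\xb\geq\bm0$ that maximise $(\rb^j-\pb)\cdot\xb$ subject to $\pb\cdot\xb\leq\beta^j$.

Good $i$ has $K_i\geq1$ cost steps, with widths $s_{ik}>0$ and marginal costs $0\leq c_{i1}<\dots<c_{iK_i}$. Write $K\coloneqq\sum_iK_i$. Cheaper steps are used first, so supplying $y$ units costs
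\begin{equation}
\label{eq:cost}
C_i(y)=\min\Bigl\{\sum_k c_{ik}z_{ik}\Bigm|\sum_k z_{ik}=y,\ 0\leq z_{ik}\leq s_{ik}\Bigr\},
\end{equation}
which is infinite if $y>\sum_ks_{ik}$. The auction is \emph{costless} if each good has a single step, of cost zero. Prices $\pb>\bm0$ and bundles $\xb^1,\dots,\xb^m$ form a \emph{competitive equilibrium} if each bid $j$ demands $\xb^j$, and $\yb=\sum_j\xb^j$ maximises the profit $\sum_i(p_iy_i-C_i(y_i))$ over all bundles.

Bids with zero budget receive nothing and can be discarded. The standing assumption of \citet{BKL2026} then implies the following, which we assume throughout.

\begin{assumption}
\label{assumption:standing}
All budgets are positive, and each good has positive value for at least one bid.
\end{assumption}

The auctioneer's side of equilibrium can be checked one step at a time.

\begin{observation}
\label{observation:seller}
A bundle $\yb$ maximises profit at $\pb$ if $y_i=\sum_kz_{ik}$ for quantities $z_{ik}\in[0,s_{ik}]$ such that $p_i\geq c_{ik}$ whenever $z_{ik}>0$, and $p_i\leq c_{ik}$ whenever $z_{ik}<s_{ik}$.
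\end{observation}
\begin{proof}
By \eqref{eq:cost}, maximising profit amounts to maximising $\sum_{i,k}(p_i-c_{ik})z_{ik}$ over $z_{ik}\in[0,s_{ik}]$. The given quantities maximise every term.
\end{proof}

\subsection{The Network Market}

A \emph{network market} is a strongly connected directed graph, possibly with parallel arcs, with a distinguished \emph{root} node $0$. Each arc $a$ has a \emph{gain} $\gamma_a>0$. Each node $v\neq0$ has a \emph{budget} $b_v\geq0$ and a \emph{stock} $\sigma_v\geq0$. Positive node prices $\pib$ are \emph{feasible} if
\[
\pi_0=1\qquad\text{and}\qquad\pi_w\geq\gamma_a\pi_v\quad\text{for every arc }a=(v,w).
\]
It is part of the definition that feasible prices exist. An arc is \emph{tight} if its inequality is an equality. Feasible prices are \emph{optimal} if, among all feasible prices, they minimise
\[
\Phi(\pib)\coloneqq\sum_{v\neq0}(\sigma_v\pi_v-b_v\log\pi_v).
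\]

A \emph{flow} $f$ puts an amount of money $f_a\geq0$ on each arc. It \emph{fits} $\pib$ if it is positive only on tight arcs. The \emph{surplus} of a node $v\neq0$ is
\[
e_v\coloneqq b_v-\sigma_v\pi_v+\sum_{a\text{ enters }v}f_a-\sum_{a\text{ leaves }v}f_a.
\]
A flow \emph{clears} $\pib$ if it fits $\pib$ and all surpluses are zero. The root may issue or absorb any amount.

\begin{lemma}
\label{lemma:kkt}
Optimal prices exist. Feasible prices are optimal if and only if some flow clears them.
\end{lemma}
\begin{proof}
Use the variables $\log\pi_v$ for $v\neq0$. The constraints $\log\pi_w-\log\pi_v\geq\log\gamma_a$ define a non-empty polyhedron, which is bounded by strong connectivity. The function $\Phi$ is convex, with partial derivatives $\sigma_v\pi_v-b_v$. So a minimum exists. By the Karush--Kuhn--Tucker theorem for affine constraints \citep[Section~28]{Rockafellar1970}, a feasible point is a minimum exactly when the gradient of $\Phi$ is a non-negative combination of the gradients of the tight constraints. With coefficients $f_a$, this says that $e_v=0$ for all $v\neq0$.
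\end{proof}

\section{Reducing from Arctic to Network Markets}
\label{section:reduction}

In the network for an auction, money flows from bids to goods and on to cost steps. The root collects unspent budgets and pays for the units that the auctioneer keeps.

\subsection{The Reduction}

Besides the root, take a node for each bid $j$, good $i$ and step $(i,k)$, and call their prices $q_j$, $p_i$ and $\pi_{ik}$. Bid $j$ has budget $\beta^j$, step $(i,k)$ has stock $s_{ik}$, and all other budgets and stocks are zero. Let $H$ be one more than the largest value or marginal cost, and set
\[
S\coloneqq\sum_{i,k}s_{ik},\qquad\beta_{\min}\coloneqq\min_j\beta^j,\qquad\varepsilon\coloneqq\frac{\beta_{\min}}{\beta_{\min}+HS}.
\]
The arcs are as follows, except that those of gain zero are omitted and regarded as carrying no flow.
\begin{center}
\begin{tabular}{llll}
\hline
Arc & Gain & Constraint & Meaning of the flow\\
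\hline
$j\to i$ & $r^j_i$ & $p_i\geq r^j_iq_j$ & spending of bid $j$ on good $i$\\
$j\to0$ & $1$ & $q_j\leq1$ & unspent budget\\
$i\to(i,k)$ & $1$ & $\pi_{ik}\geq p_i$ & revenue from the step\\
$0\to(i,k)$ & $c_{ik}$ & $\pi_{ik}\geq c_{ik}$ & unsold units, valued at cost\\
$(i,k)\to0$ & $1/H$ & $\pi_{ik}\leq H$ & none\\
$0\to j$ & $\varepsilon$ & $q_j\geq\varepsilon$ & none\\
\hline
\end{tabular}
\end{center}
The last two rows serve only to make the graph strongly connected, which it is by Assumption~\ref{assumption:standing}. The prices $q_j=1$ and $p_i=\pi_{ik}=H$ are feasible, so this is a network market.

\subsection{Recovering an Equilibrium}

\begin{lemma}
\label{lemma:recovery}
If a flow $f$ clears feasible prices in this network, then the prices $p_i$ and the quantities $x^j_i\coloneqq f_{j\to i}/p_i$ form a competitive equilibrium of the auction.
\end{lemma}
\begin{proof}
Every step $(i,k)$ receives money, since $s_{ik}\pi_{ik}>0$. If some comes from the root, then $\pi_{ik}=c_{ik}<H$. Otherwise it comes from good $i$, which must receive money from some bid $j$, and then $\pi_{ik}=p_i=r^j_iq_j<H$. So the arc $(i,k)\to0$ carries no flow, and
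\[
f_{i\to(i,k)}+f_{0\to(i,k)}=s_{ik}\pi_{ik}.
\]
Put $z_{ik}\coloneqq f_{i\to(i,k)}/\pi_{ik}\in[0,s_{ik}]$. If $z_{ik}>0$, the arc from $i$ is tight and $p_i=\pi_{ik}\geq c_{ik}$. If $z_{ik}<s_{ik}$, the arc from the root is tight and $p_i\leq\pi_{ik}=c_{ik}$. In all cases $f_{i\to(i,k)}=p_iz_{ik}$, so zero surplus at $i$ gives $\sum_jx^j_i=\sum_kz_{ik}$. By Observation~\ref{observation:seller}, the auctioneer maximises profit.

Now fix a bid $j$. If $q_j=\varepsilon<1$, it sends nothing to the root, so it spends at least $\beta^j$ on at most $S$ units, at prices $r^j_i\varepsilon<H\varepsilon$. This is impossible because $\varepsilon HS<\beta^j$. So the arc $0\to j$ carries no flow, and $\beta^j-\pb\cdot\xb^j=f_{j\to0}\geq0$. Since $r^j_i\leq p_i/q_j$ and $1\leq1/q_j$, every affordable bundle $\xb$ satisfies
\[
\rb^j\cdot\xb+(\beta^j-\pb\cdot\xb)\leq\beta^j/q_j.
\]
Equality holds for $\xb^j$ because $f$ uses only tight arcs. Hence bid $j$ demands $\xb^j$.
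\end{proof}

\section{Solving Network Markets}
\label{section:algorithm}

Fix a network market with $N\geq2$ nodes and $M$ arcs, so that $M\geq N$. We keep these values of $N$ and $M$ as the network shrinks.

\subsection{The Algorithm}

To \emph{contract} an arc $a$, choose an end $u\neq0$, let $v$ be the other end, and write the condition that $a$ is tight as $\pi_u=\rho\pi_v$, where $\rho$ is $\gamma_a$ or $1/\gamma_a$. Multiply the gains of arcs leaving $u$ by $\rho$, and divide those of arcs entering $u$ by $\rho$. Then merge $u$ into $v$ and delete all loops. If $v\neq0$, add $b_u$ to $b_v$ and $\rho\sigma_u$ to $\sigma_v$.

\begin{observation}
\label{observation:contraction}
If $a$ is tight at some optimal prices, contracting $a$ gives a network market. Any optimal prices of this market extend, by $\pi_u=\rho\pi_v$, to optimal prices of the original one.
\end{observation}
\begin{proof}
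Contraction preserves strong connectivity. It substitutes $\rho\pi_v$ for $\pi_u$ in the constraints and, up to an additive constant, in $\Phi$. The constraint of a loop does not depend on prices, and it holds because some feasible prices make $a$ tight. So we are minimising $\Phi$ over those feasible prices that make $a$ tight, and they include an optimum.
\end{proof}

The \emph{imbalance} of prices $\pib$ is $\max_{v\neq0}|b_v-\sigma_v\pi_v|$, taken to be zero if the root is the only node. Algorithm~\ref{algorithm:main} contracts arcs until the imbalance can be made zero.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require A network market with rational data.
\Ensure Optimal prices and a flow that clears them.
\Loop
\State Find feasible prices $\pib$ of least imbalance $\Delta$. \Comment{Lemma~\ref{lemma:imbalance}}
\State If $\Delta=0$, leave the loop. Otherwise let $\delta\gets\Delta/(NM+1)$.
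\State Starting from $\pib$, find feasible prices and a fitting flow with all $|e_v|\leq\delta$. \Comment{Lemma~\ref{lemma:coins}}
\State Contract an arc of largest flow.
\EndLoop
\State Extend $\pib$ to the original network by undoing the contractions.
\State \Return $\pib$ and a clearing flow, found by one maximum-flow computation.
\end{algorithmic}
\caption{Solving a network market by contraction}
\label{algorithm:main}
\end{algorithm}

\subsection{Correctness}

The next two lemmas supply the subroutines, and the third justifies the contraction.

\begin{lemma}
\label{lemma:imbalance}
Feasible prices of least imbalance can be found with $O(N^3+M)$ operations.
\end{lemma}
\begin{proof}
Let $\Gamma_{vw}>0$ be the largest product of gains along a walk from $v$ to $w$, with $\Gamma_{vv}=1$. Since feasible prices exist, no cycle has product above $1$. So these numbers are well defined, and the Floyd--Warshall algorithm \citep[Section~5.6]{AMO1993}, run with maxima and products, computes them in $O(N^3+M)$ operations.

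Let $W$ consist of the root and the nodes with positive stock. For $t\geq0$, put $\ell_0=h_0=1$, and put $\ell_v=(b_v-t)/\sigma_v$ and $h_v=(b_v+t)/\sigma_v$ for the other $v\in W$. Feasible prices have imbalance at most $t$ exactly when $\ell_v\leq\pi_v\leq h_v$ on $W$ and $b_v\leq t$ outside $W$. They also satisfy $\Gamma_{vw}\pi_v\leq\pi_w$, so such prices can exist only if
\begin{equation}
\label{eq:bounds}
b_v\leq t\quad(v\notin W)\qquad\text{and}\qquad\Gamma_{vw}\ell_v\leq h_w\quad(v,w\in W).
\end{equation}
Conversely, suppose \eqref{eq:bounds} holds, and set $\pi_w\coloneqq\max_{v\in W}\Gamma_{vw}\ell_v$ for every node $w$. The term $v=0$ makes these prices positive. They satisfy $\ell_w\leq\pi_w\leq h_w$ on $W$, and so $\pi_0=1$. They respect each arc $a=(w,w')$ because $\Gamma_{vw'}\geq\gamma_a\Gamma_{vw}$. Thus they are feasible, with imbalance at most $t$.

Apart from the trivial case $v=w=0$, each inequality in \eqref{eq:bounds} is linear in $t$ and bounds it from below. The least imbalance is the largest of these bounds and zero.
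\end{proof}

\begin{lemma}
\label{lemma:coins}
Let $\delta>0$ and let $L\geq1$ be an integer. From feasible prices of imbalance at most $L\delta$, one can find feasible prices and a fitting flow with $|e_v|\leq\delta$ for all $v\neq0$, using $O(LN^2M)$ operations.
\end{lemma}
\begin{proof}
Start with $f=0$. The flow will always fit the prices and consist of integer multiples of $\delta$. The \emph{residual graph} contains the tight arcs and the reversals of the arcs with positive flow. To send a \emph{coin} along a simple residual path, add $\delta$ on its forward arcs and subtract $\delta$ on its reversed arcs. This preserves both properties of $f$, and changes surpluses only at the ends of the path.

While some node $v\neq0$ has $|e_v|>\delta$, perform the following \emph{stage}. Suppose first that $e_v>\delta$.
\begin{enumerate}
\item Let $R$ be the set of nodes reachable from $v$ in the residual graph.
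\item If some $w\in R$ is the root or has $e_w\leq0$, send a coin from $v$ to $w$ (do nothing if $w=v$) and end the stage.
\item Otherwise raise all prices in $R$ by a common factor, until an arc leaving $R$ becomes tight or a surplus in $R$ falls to zero. Return to step~1.
\end{enumerate}
When step~3 begins, no arc with positive flow enters or leaves $R$, and no tight arc leaves it. So the prices stay feasible and $f$ still fits them. The factor is finite because some arc leaves $R$, and it is the least of $O(M)$ ratios. Each rise enlarges $R$ or leads to the end of the stage, so a stage takes $O(NM)$ operations.

The case $e_v<-\delta$ is the mirror image. Now $R$ is the set of nodes from which $v$ is reachable. If some $w\in R$ is the root or has $e_w\geq0$, a coin goes from $w$ to $v$. Otherwise prices in $R$ fall until an arc entering $R$ becomes tight or a surplus in $R$ rises to zero.

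To count stages, consider $\sum_{u\neq0}\max\{1,\lceil|e_u|/\delta\rceil\}$, which is initially at most $NL$. Price changes only move surpluses towards zero. A coin moves the surplus at each non-root end by $\delta$ towards zero, overshooting by at most $\delta$. So no term ever increases. The term of $v$ is at least $2$ when the stage begins, and it decreases, because either $e_v$ reaches zero or a coin is sent. Hence there are at most $NL$ stages.
\end{proof}

\begin{lemma}
\label{lemma:tight}
Let $f$ fit feasible prices $\pib$. An arc $a$ with $f_a>\sum_{u\neq0}|e_u|$ is tight at all optimal prices.
\end{lemma}
\begin{proof}
Let $\pib^*$ be optimal, let $f^*$ clear it (Lemma~\ref{lemma:kkt}), and put $\lambda_u\coloneqq\pi^*_u/\pi_u$. Along an arc used by $f$, the ratio $\lambda$ cannot decrease, because the arc is tight at $\pib$ and $\pib^*$ is feasible. Likewise, $\lambda$ cannot increase along an arc used by $f^*$. Suppose $a=(v,w)$ is not tight at $\pib^*$. Then $\lambda_v<\lambda_w$, so $\lambda_w>1$ or $\lambda_v<1$.

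If $\lambda_w>1$, let $T\coloneqq\{u\mid\lambda_u\geq\lambda_w\}$, which excludes the root. The arc $a$ enters $T$, no flow of $f$ leaves $T$, and $\pi_u<\pi^*_u$ on $T$. Therefore
\[
\sum_{u\in T}e_u\;\geq\;f_a+\sum_{u\in T}(b_u-\sigma_u\pi_u)\;\geq\;f_a+\sum_{u\in T}(b_u-\sigma_u\pi^*_u)\;\geq\;f_a.
\]
The last inequality holds because the last sum is the net outflow of $f^*$ from $T$, and no flow of $f^*$ enters $T$. If $\lambda_v<1$, take $T\coloneqq\{u\mid\lambda_u\leq\lambda_v\}$ instead. All directions and inequalities are then reversed, giving $\sum_{u\in T}e_u\leq-f_a$. Both conclusions contradict the hypothesis.
\end{proof}

\begin{proposition}
\label{proposition:network}
For a network market with rational data, Algorithm~\ref{algorithm:main} returns optimal prices and a clearing flow. It uses $O(N^4M^2)$ operations, on numbers of polynomial encoding length.
\end{proposition}
\begin{proof}
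Consider a round with $\Delta>0$. The prices produced by Lemma~\ref{lemma:coins}, with $L=NM+1$, are feasible, so by the minimality of $\Delta$ some node $v\neq0$ still has $|b_v-\sigma_v\pi_v|\geq\Delta$. As $|e_v|\leq\delta$, the net flow at $v$ is at least $\Delta-\delta=NM\delta$ in absolute value. Hence
\[
\max_af_a\geq N\delta>\sum_{u\neq0}|e_u|,
\]
and Lemma~\ref{lemma:tight} shows that the contracted arc is tight at all optimal prices.

After at most $N-1$ contractions we reach $\Delta=0$. The zero flow then clears $\pib$, so $\pib$ is optimal by Lemma~\ref{lemma:kkt}. Its extension is optimal in the original network by Observation~\ref{observation:contraction}, and so it has a clearing flow. This is a flow on the tight arcs with net outflow $b_v-\sigma_v\pi_v$ at each $v\neq0$, the root taking up the balance. Finding one is a maximum-flow problem, which the strongly polynomial algorithm of \citet{EdmondsKarp1972} solves in $O(NM^2)$ operations. Each round costs $O(N^3M^2)$ operations, which gives the stated total.

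It remains to bound encoding lengths. The contracted arcs form a forest in the original network. So the price of each original node is the price of a current node times a product of fewer than $N$ original gains and inverse gains. The current gains, stocks and budgets therefore have polynomial length, uniformly over the rounds. The same holds for $\Gamma$, $\Delta$, $\delta$ and the starting prices, which each round computes afresh from those data. Each flow is $\delta$ times an integer that is at most $NL$.

Finally, consider the set $R$ just after its prices change in Lemma~\ref{lemma:coins}. Its nodes are connected by tight arcs. Either a tight arc joins it to an outside node $u$, whose price has not changed in this stage, or some $u\in R$ with $\sigma_u>0$ has zero surplus, so that $\pi_u=(b_u+\text{net inflow})/\sigma_u$. In both cases, every price in $R$ is $\pi_u$ times a product of fewer than $N$ current gains and inverse gains, and can be computed in that form. A stage thus adds at most a fixed polynomial to the greatest length of a price, and a round has at most $NL$ stages.
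\end{proof}

\begin{theorem}
\label{theorem:main}
Every Arctic auction with rational data and separable convex piecewise-linear costs that satisfies Assumption~\ref{assumption:standing} has a competitive equilibrium. Exact equilibrium prices and allocations can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
The network of Section~\ref{section:reduction} has $N=1+m+n+K$ nodes and $M\leq mn+2m+3K$ arcs, and is built in strongly polynomial time. Apply Proposition~\ref{proposition:network} and then Lemma~\ref{lemma:recovery}.
\end{proof}

\section{Reducing to the Costless Auction}
\label{section:costs}

Theorem~\ref{theorem:main} makes no use of an algorithm for costless auctions, but the reduction of \citet{BKL2026} remains useful because it gives access to faster ones. Observation~\ref{observation:seller} lets us verify it without determining the order in which steps are sold or distinguishing cases at the last step sold.

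Their construction is as follows. Each step $(i,k)$ becomes a costless good, called a \emph{variety} of $i$, in supply $s_{ik}$. Each original bid $j$ keeps its budget and values all varieties of $i$ at $r^j_i$. For each step with $c_{ik}>0$, a \emph{buyback bid} with budget $c_{ik}s_{ik}$ values that variety at $c_{ik}$ and all others at zero. This auction satisfies Assumption~\ref{assumption:standing}, so it has an equilibrium by Theorem~\ref{theorem:main}. Any equilibrium $(\widehat\pb,\widehat\xb)$ is mapped back by
\[
p_i\coloneqq\min_k\widehat p_{ik},\qquad x^j_i\coloneqq\sum_k\widehat x^j_{ik}\quad(j\in[m]).
\]
Apart from copying data, the two maps take $K$ products of input numbers, $n$ minima and $mn$ sums, so both are strongly polynomial.

\begin{theorem}
\label{theorem:costs}
The outcome $(\pb,\xb)$ is a competitive equilibrium of the original auction. Hence, for rational data and under Assumption~\ref{assumption:standing}, the construction is a strongly polynomial reduction from auctions with separable convex piecewise-linear costs to costless auctions.
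\end{theorem}
\begin{proof}
An original bid buys only the cheapest varieties of a good, since switching to a cheaper one would save money and lose no value. So $\xb^j$ has the same value and cost at $\pb$ as $\widehat\xb^j$ has at $\widehat\pb$. Every other bundle of goods can also be matched in value and cost by a bundle of cheapest varieties. Hence bid $j$ demands $\xb^j$.

Put $z_{ik}\coloneqq\sum_{j\in[m]}\widehat x^j_{ik}\in[0,s_{ik}]$. We have $\widehat p_{ik}\geq c_{ik}$, as otherwise the buyback bid would demand $c_{ik}s_{ik}/\widehat p_{ik}>s_{ik}$ units. So $z_{ik}>0$ implies $p_i=\widehat p_{ik}\geq c_{ik}$. If $z_{ik}<s_{ik}$, then buyback bids take the remainder, because a costless auctioneer sells everything at positive prices. No bid pays more than its value, so $p_i\leq\widehat p_{ik}\leq c_{ik}$. Observation~\ref{observation:seller} now shows that the auctioneer maximises profit.
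\end{proof}

\end{document}
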